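# Bounded Gradient Distortion Forces Finite Length: Convergence Beyond the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent variants of Sharpness-Aware Minimization (SAM) obtain their guarantees by keeping the relative gradient distortion below a constant $\delta<1$. We ask how far such a method can move. On every convex function on $\mathbb R^d$ with a minimizer, and for arbitrary perturbations, we prove that its trajectory has finite length. The length is at most a constant times the initial distance to the solution set, and the constant does not depend on the objective. The iterates therefore converge, and every minimizer is stable, however sharp it is. The proof rests on a geometric theorem: a bounded sequence has finite length if each point's distance to the convex hull of its successors is at least a fixed fraction of the next step. This theorem also removes the Kurdyka–Łojasiewicz hypothesis, for convex objectives, from the general convergence theory of descent methods. In particular, the iterates of cyclic block proximal gradient descent converge, even under metrics that vary arbitrarily within fixed bounds. Finally, we determine the form of the constants. The worst-case length is doubly exponential in $d$ relative to the largest distance to the solution set, and triply exponential relative to the initial distance.

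## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) is meant to influence which minimizer training ends at. It does so by evaluating the gradient at a perturbed point. SAM and many of its variants have the form

$$
y_t=x_t+u_t,\qquad x_{t+1}=x_t-\eta_t\nabla f(y_t). \tag{P-GD}
$$

Standard SAM takes $u_t=r\nabla f(x_t)/\|\nabla f(x_t)\|$. Curvature-Scaled SAM (CS-SAM), due to Oikonomou and Loizou (2026), takes $u_t=\rho\nabla f(x_t)/M(x_t)$ and $\eta_t=\gamma/M(y_t)$, where $M$ bounds the local curvature. Their analysis is organized around the *relative gradient distortion*

$$
D(x,u):=\frac{\|\nabla f(x+u)-\nabla f(x)\|}{\|\nabla f(x)\|}. \tag{1}
$$

A uniform bound $D\le\delta<1$ makes the perturbed gradient a descent direction. The analyses of Khanh et al. (2024) and Adly and Le (2026) use the same kind of control.

We study the minimization of $f:\mathbb R^d\to\mathbb R$ with nonempty solution set $S$, and write

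$$
\operatorname{len}(x):=\sum_t\|x_{t+1}-x_t\|
$$

for the length of a trajectory. Length matters for sharpness. Fixed-radius SAM reaches flatter minimizers by continuing to move along $S$ after it has come close to $S$ (Bartlett et al., 2022; Wen et al., 2022). Can a perturbation with bounded distortion do the same? More basically, must its iterates converge?

For a general convex objective, the three standard tools do not answer these questions.

- The Kurdyka–Łojasiewicz (KL) inequality gives finite length for inexact descent methods (Absil et al., 2005; Attouch et al., 2013). It fails for some smooth convex functions, already in the plane (Bolte et al., 2010).
- Fejér monotonicity requires the distance to each minimizer to be nonincreasing. An arbitrarily small distortion can destroy it.
- The theory of self-contracted curves bounds the length of exact gradient trajectories (Manselli and Pucci, 1991; Daniilidis et al., 2015). Its natural relaxation by an angle admits bounded curves of infinite length in $\mathbb R^3$ (Daniilidis et al., 2019).

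Convexity and monotone decrease alone are also insufficient: gradient descent with exact line search can fail to converge (Bolte and Pauwels, 2022).

### 1.1 Main Contributions

**◇ A finite-length theorem.** In Section 2, we introduce *transversal* sequences, which include every descent sequence with bounded distortion on a convex function. Theorem 2.3 bounds their length in every dimension.

**◇ Bounded distortion rules out drift along the minimizers.** Theorem 3.1 gives $\operatorname{len}(x)\le\Gamma\operatorname{dist}(x_0,S)$ for every $\delta<1$, with $\Gamma$ independent of $f$ and of the perturbation rule. Theorem 3.2 gives a local version for overparameterized models with an arbitrary differentiable convex loss.

**◇ Convergence without the KL inequality.** Theorem 3.3 shows that the sufficient-decrease and relative-error conditions of Attouch et al. (2013) imply finite length for every closed convex function with a minimizer. This covers cyclic coordinate descent and variable-metric proximal gradient descent.

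**◇ Lower bounds of the same form.** Theorem 4.1 shows that our doubly and triply exponential dependence on $d$ is unavoidable, even for smooth objectives and constant step sizes.

Table 1 places these results next to earlier work.

**Table 1.** Length guarantees in the closest prior work.

| Result | Directions | Objective | Finite length | Constant independent of $f$ |
|---|---|---|---|---|
| Manselli and Pucci (1991); Gupta et al. (2021) | exact gradient | convex | ✓ | ✓ |
| Absil et al. (2005); Attouch et al. (2013) | any with $\delta<1$ | analytic or KL | ✓ (if bounded) | ✗ |
| Oikonomou and Loizou (2026) | CS-SAM | convex, generalized smooth | not analyzed | not analyzed |
| **Theorem 3.1** | any with $\delta<1$ | convex | ✓ | ✓ |

## 2 From gradient distortion to transversal sequences

In this section, we reduce bounded distortion to a descent inequality and then state the geometric theorem. The proofs are in Appendices B and C.

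### 2.1 Bounded distortion and descent

All methods stop when $\nabla f(x_t)=0$, and the sequence is constant from then on. Following Absil et al. (2005), we consider the condition

$$
f(x_t)-f(x_{t+1})\ge c\,\|\nabla f(x_t)\|\,\|x_{t+1}-x_t\|\quad\text{for all }t, \tag{2}
$$

where $c\in(0,1]$.

For $f\in C^2$, Oikonomou and Loizou (2026) call a positive function $M$ an *admissible curvature scale* if, for some $\kappa\ge0$ and all $x,y$,

$$
\|\nabla^2f(x)\|\le M(x),\qquad M(y)\le M(x)e^{\kappa\|y-x\|},\qquad \kappa\|\nabla f(x)\|\le M(x).
$$

They show that classical, $(L_0,L_1)$- and $(H_0,H_1)$-smoothness each provide such a scale. For rates, we also use the condition

$$
f(x_t)-f(x_{t+1})\ge a\,\|\nabla f(x_t)\|^2/M(x_t)\quad\text{for all }t, \tag{3}
$$

where $a>0$.

**Proposition 2.1.** Let $\delta\in[0,1)$ and $\theta:=\sqrt{1-\delta^2}$. In (i) and (ii), run (P-GD) with any perturbations satisfying $D(x_t,u_t)\le\delta$.

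(i) *(Armijo steps)* Suppose $\eta_t\ge0$ and $f(x_t)-f(x_{t+1})\ge\alpha\eta_t\langle\nabla f(x_t),\nabla f(y_t)\rangle$ for a fixed $\alpha\in(0,1)$. Then (2) holds with $c=\alpha\theta$.

(ii) *(Curvature-scaled steps)* Suppose $M$ is admissible and $\eta_t=\gamma/M(x_t)$ with $0<\gamma\le\theta/4$. Then (2) and (3) hold with $c=\theta/2$ and $a=c\gamma(1-\delta)$.

(iii) *(CS-SAM)* Suppose $M$ is admissible, $\rho\ge0$, $\gamma>0$, and $\chi:=2-e^\rho-e^{3\rho}(e^\gamma-1-\gamma)/\gamma>0$. Then CS-SAM satisfies (2) and (3) with $c=\chi e^{-\rho}$ and $a=\gamma c$.

In (i) and (ii), the perturbations need not follow the gradient, and they may depend on the entire history.

### 2.2 Transversal sequences have finite length

**Definition 2.2 (Transversal sequence).** Let $c\in(0,1]$ and let $S\subset\mathbb R^d$ be nonempty. A finite or infinite sequence $(x_t)$ is *$c$-transversal to $S$* if every step satisfies

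$$
\operatorname{dist}\Bigl(x_t,\ \operatorname{conv}\bigl(S\cup\{x_s:s>t\}\bigr)\Bigr)\ge c\,\|x_{t+1}-x_t\|.
$$

For example, let $C_1\supset C_2\supset\cdots$ be convex sets containing $S$. The sequence is $c$-transversal whenever $x_{t+1}\in C_{t+1}$ and $\|x_{t+1}-x_t\|\le\operatorname{dist}(x_t,C_{t+1})/c$. Exact projection corresponds to $c=1$.

**Theorem 2.3.** Define

$$
\Lambda(d,c):=(12/c)^{2\cdot8^d},\qquad \Gamma(d,c):=\exp\bigl(\Lambda(d,c)^{2d}\bigr).
$$

Every sequence in $\mathbb R^d$ that is $c$-transversal to $S$ satisfies:

(i) $\operatorname{len}(x)\le\Lambda(d,c)\,\sup_t\operatorname{dist}(x_t,S)$;

(ii) $\operatorname{len}(x)\le\Gamma(d,c)\,\operatorname{dist}(x_0,S)$.

In particular, the sequence is bounded and converges.

The classical argument for exact gradient curves charges each step to a decrease in the mean width of the convex hull of the remaining trajectory. It needs a large normal cone at the current point. A transversal sequence guarantees only one separating direction per step, and its normal cones can be arbitrarily thin.

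We instead group steps into blocks according to the approximate dimension of their separating directions. Each block makes progress, measured by an integral of support functions over a subspace. Once its directions spread into a larger subspace, we transfer this progress to that subspace and add it up over consecutive blocks. The dimension can increase at most $d$ times.

## 3 Convergence guarantees

We now apply Theorem 2.3 to convex objectives, overparameterized models and general descent methods. The proofs are in Appendix D.

### 3.1 Convex objectives

**Theorem 3.1.** Let $f$ be convex and differentiable with solution set $S\ne\emptyset$, and let $(x_t)$ satisfy (2). Put $R=\operatorname{dist}(x_0,S)$, $\Lambda=\Lambda(d,c)$ and $\Gamma=\Gamma(d,c)$.

(i) *(Length)* The iterates converge to a point $x_\infty$, and

$$
\operatorname{len}(x)\le\min\Bigl\{\Gamma R,\ \Lambda\sup_t\operatorname{dist}(x_t,S)\Bigr\}.
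$$

(ii) *(Stability)* For every $p\in S$, we have $\sup_t\|x_t-p\|\le(1+\Gamma)\|x_0-p\|$.

(iii) *(Rate)* If (3) also holds for an admissible scale, then $x_\infty\in S$, the quantity $\bar M:=\sup_tM(x_t)$ is finite, and

$$
f(x_T)-f_\star\le\frac{\bar M\,\Gamma^2R^2}{aT},\qquad f(x_T)-f_\star=o(1/T),
$$

where $f_\star=\min f$.

Item (ii) answers the question about sharpness. Let $f\in C^2$, fix a minimizer $p$, and let $x_0\to p$. Then $\|\nabla^2f(x_\infty)\|\to\|\nabla^2f(p)\|$, uniformly over all methods satisfying (2) with the given $c$. This holds even if much flatter minimizers exist. A method that leaves a sharp minimizer from arbitrarily close by must give up either the uniform bound $D\le\delta<1$ or sufficient decrease.

**Comparison with the guarantees for CS-SAM.** The convex rates of Oikonomou and Loizou (2026) assume $\chi>0$ and a second parameter condition, $c_0\ge0$, which gives Fejér monotonicity. Theorem 3.1 needs only $\chi>0$, proves finite length, and applies to other perturbation rules. Their constants are dimension-free, so their finite-time bounds are better where they apply.

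### 3.2 Overparameterized models

The next result allows a nonlinear parameterization, so the objective need not be convex.

**Theorem 3.2.** Let $f=\varphi\circ G$, where $\varphi:\mathbb R^n\to\mathbb R$ is convex and differentiable, $G:\mathbb R^d\to\mathbb R^n$ is $C^1$, and $n\le d$. Suppose $G(p)$ minimizes $\varphi$. Suppose also that, on the closed ball $B(p,r)$, all $n$ singular values of the Jacobian of $G$ lie in $[s_-,s_+]$, with $s_->0$. Put

$$
c'=cs_-/s_+,\qquad \Gamma'=3\Gamma(n,c')/c'.
$$

If $(x_t)$ satisfies (2) and $(1+\Gamma')\|x_0-p\|\le r$, then $\operatorname{len}(x)\le\Gamma'\|x_0-p\|$.

The constant depends on the number of outputs, but not on the number of parameters or on the loss. For the squared loss, the Polyak–Łojasiewicz inequality already gives such a bound, with a much better constant. Theorem 3.2 needs no growth condition on $\varphi$.

### 3.3 Descent methods without the KL inequality

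**Theorem 3.3.** Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with a minimizer. Suppose $F(x_0)<\infty$ and, for some $a,b>0$ and all $t$,

$$
F(x_{t+1})+a\|x_{t+1}-x_t\|^2\le F(x_t), \tag{4}
$$

$$
\|w_{t+1}\|\le b\|x_{t+1}-x_t\|\quad\text{for some }w_{t+1}\in\partial F(x_{t+1}). \tag{5}
$$

Then $(x_t)$ has finite length and converges to a minimizer of $F$.

Conditions (4) and (5) are those of Attouch et al. (2013), whose theorem also assumes the KL inequality. Any algorithm known to satisfy them therefore converges on every closed convex objective with a minimizer. We give one example.

**Corollary 3.4.** Let $F(x)=f(x)+\sum_{i=1}^k\psi_i(x^i)$ have a minimizer, where $f$ is convex and $L$-smooth and each $\psi_i$ is proper, lower semicontinuous and convex. Starting in $\operatorname{dom}F$, update the blocks $i=1,\dots,k$ cyclically by

$$
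x^i\leftarrow x^i+\arg\min_v\Bigl\{\langle\nabla_if(x),v\rangle+\tfrac12\langle Av,v\rangle+\psi_i(x^i+v)\Bigr\}.
$$

The symmetric matrix $A$ may change arbitrarily at every update, subject to $(L/2+a)I\preceq A\preceq\bar aI$ for fixed $a,\bar a>0$. Then the iterates have finite length and converge to a minimizer.

**Comparison with known results.** Iterate convergence for cyclic proximal methods is known under the KL inequality (Bolte et al., 2014). For variable-metric methods on convex functions, it is known under a summability condition on changes of the metric (Combettes and Vũ, 2014). To the best of our knowledge, Corollary 3.4 is new for both families.

## 4 Lower bounds

The constants in Theorem 2.3 grow very quickly with $d$. The following result, proved in Appendix E, shows that this growth occurs.

**Theorem 4.1.** Let $k\ge1$ and $\theta=\sqrt{1-\delta^2}\in(0,1/256]$, and put $B=(128\theta)^{-2^k}$. In each case below, there are a convex $L$-smooth $f\in C^2(\mathbb R^d)$ with solution set $S\ne\emptyset$ and a finite run of (P-GD) with $x_0\notin S$, $D(x_t,u_t)\le\delta$ and $\eta_t=\theta/(4L)$, such that:

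(i) $d=2k+1$ and $\operatorname{len}(x)\ge B\max_t\operatorname{dist}(x_t,S)$;

(ii) $d=2k+2$ and $\operatorname{len}(x)\ge e^B\operatorname{dist}(x_0,S)$.

These runs are covered by Proposition 2.1(ii). For $\theta\le1/256$ and large $d$, the optimal constants in Theorem 3.1(i) therefore have the forms

$$
\theta^{-2^{\Theta(d)}}\qquad\text{and}\qquad\exp\bigl(\theta^{-2^{\Theta(d)}}\bigr).
$$

Letting $\theta\to0$ also shows that no constant works uniformly over all $\delta<1$. The perturbations in these examples are adversarial and may be long. The theorem concerns what a distortion bound alone can guarantee, and is not a lower bound for CS-SAM.

## 5 Conclusion

Bounded distortion and sufficient decrease force finite length on every convex function with a minimizer. They therefore exclude the sustained drift by which fixed-radius SAM changes minimizers. The geometric theorem behind this fact also removes the KL hypothesis from the convergence theory of convex descent methods.

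Because the worst-case constants are so large, the obstruction to flatness is qualitative in high dimension. It does not cover minibatch noise or steps that violate (2). Two open questions are the exact base of the exponent $2^{\Theta(d)}$ and whether small distortion permits singly exponential bounds.

# Supplementary Material

Appendix A discusses further related work. Appendix B contains the geometric lemmas. Appendices C, D and E prove the results of Sections 2, 3 and 4.

## A Further Related Work

**Self-contracted curves and their relaxations.** Integrating the support function of the convex hull of a trajectory is an idea of Manselli and Pucci (1991). Stepanov and Teplitskaya (2017) proved finite length for bounded self-contracted curves in any finite-dimensional norm.

The closest work to ours is Daniilidis et al. (2019). They prove finite length for a metric relaxation whose parameter is below $1/d$, and for a cone relaxation in the plane. They also give a counterexample to the cone version in $\mathbb R^3$. Their cone condition keeps the remaining trajectory out of a cone. Definition 2.2 separates the current point from the *convex hull* of that trajectory, and this is enough in every dimension.

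Induction on dimension also appears in nested convex body chasing (Bansal et al., 2018). There one designs a short path, whereas Theorem 2.3 bounds every approximately greedy path.

**Relative gradient errors.** Rates and lower bounds under relative errors are studied by Kornilov et al. (2023), Vernimmen and Glineur (2025), and Vasin and Gasnikov (2026). Our question concerns the length and convergence of the iterates without any growth condition.

## B Auxiliary lemmas

**Conventions for the proofs.** Fix a finite sequence $x_0,\dots,x_N$ that is $c$-transversal to a finite set $S$. Deleting consecutive repetitions preserves transversality, so assume $\ell_t:=\|x_{t+1}-x_t\|>0$. Put

$$
K_t=\operatorname{conv}(S\cup\{x_t,\dots,x_N\}),\qquad h_t(q)=\max_{y\in K_t}\langle q,y\rangle.
$$

Let $n_t$ be the unit vector pointing to $x_t$ from its projection onto $K_{t+1}$. Then

$$
\langle n_t,x_t\rangle-h_{t+1}(n_t)\ge c\ell_t. \tag{6}
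$$

A *block* is a set $I=\{a,\dots,b-1\}$ with $0\le a<b\le N$. Define

$$
|I|=\sum_{t\in I}\ell_t,\qquad Q(I)=\operatorname{conv}(\{0\}\cup\{n_t:t\in I\}),\qquad \Delta_I=h_a-h_b.
$$

The function $\Delta_I$ is continuous and nonnegative. Whenever $\Delta_I(q)>0$,

$$
\Delta_I(q)=\langle q,x_t\rangle-h_b(q)\quad\text{for some }t\in I. \tag{7}
$$

For a subspace $V$ with orthogonal projection $\pi_V$, set

$$
F_V^I(p)=\max\{\Delta_I(q):q\in Q(I),\ \pi_Vq=p\},\qquad \Phi_V(I)=\int_VF_V^I(p)\,dp.
$$

The maximum of the empty set is taken to be zero, and the measure on $V=\{0\}$ is a unit mass. The function $F_V^I$ is upper semicontinuous. It is supported in the unit ball of $V$, whose volume is at most $2^{\dim V}$. Enlarging $I$ can only increase $Q(I)$, $\Delta_I$ and $\Phi_V(I)$.

**Lemma B.1 (Mixing directions).** For $q,q'\in Q(I)$ and $\lambda\in[0,1]$,

$$
\Delta_I((1-\lambda)q+\lambda q')\ge(1-\lambda)\Delta_I(q)-\lambda|I|.
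$$

*Proof.* We may assume $\Delta_I(q)>0$. Take $t$ from (7) and put $g(z)=\langle z,x_t\rangle-h_b(z)$. This function is concave, lies below $\Delta_I$, and equals $\Delta_I$ at $q$. For $s\in I$, (6) and $h_b\le h_{s+1}$ give

$$
g(n_s)\ge\langle n_s,x_t-x_s\rangle\ge-|I|.
$$

Since $g(0)=0$, concavity gives $g(q')\ge-|I|$. A second use of concavity proves the claim. ∎

**Lemma B.2 (Adding blocks).** Suppose $\operatorname{dist}(n_t,V)\le\varepsilon$ for all $t\in I$, where $\dim V=m$. For disjoint blocks $P_1,\dots,P_k\subset I$,

$$
\sum_i\Phi_V(P_i)\le\Phi_V(I)+2^{m+1}\varepsilon|I|.
$$

*Proof.* Fix $p$ in the unit ball of $V$. It suffices to prove

$$
\sum_iF_V^{P_i}(p)\le F_V^I(p)+2\varepsilon|I|. \tag{8}
$$

Discard the blocks whose term is zero. If any remain, relabel them $P_1,\dots,P_k$ in increasing order. Choose $q_i\in Q(P_i)$ attaining $F_V^{P_i}(p)$. Each $q_i$ is within $\varepsilon$ of $p$, so $\|q_i-q_k\|\le2\varepsilon$.

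Let $z_i$ be the iterate supplied by (7) for $P_i$ and $q_i$. For $i<k$, the point $z_{i+1}$ belongs to the hull at the end of $P_i$. Hence

$$
\Delta_{P_i}(q_i)\le\langle q_i,z_i-z_{i+1}\rangle\le\langle q_k,z_i-z_{i+1}\rangle+2\varepsilon\|z_i-z_{i+1}\|.
$$

Writing $I=\{a,\dots,b-1\}$, we also have $\Delta_{P_k}(q_k)\le\langle q_k,z_k\rangle-h_b(q_k)$. Summing gives

$$
\sum_i\Delta_{P_i}(q_i)\le\langle q_k,z_1\rangle-h_b(q_k)+2\varepsilon|I|\le\Delta_I(q_k)+2\varepsilon|I|,
$$

which implies (8). ∎

**Lemma B.3 (Raising the dimension).** Let $W\subsetneq V$ have dimensions $j<m$. If a block $P$ satisfies $\Phi_W(P)\ge\varepsilon|P|/3$ with $\varepsilon\in(0,1]$, then

$$
\Phi_V(P)\ge\Bigl(\frac{\varepsilon}{12\cdot2^j}\Bigr)^{m-j+1}\operatorname{vol}_m(\pi_VQ(P))\,|P|.
$$

*Proof.* Put $\lambda=\varepsilon/(12\cdot2^j)$, $C=\pi_VQ(P)$ and $\nu=\operatorname{vol}_m(C)$. By Fubini's theorem, some nonempty slice $C_0=\{p\in C:\pi_Wp=w_0\}$ has $(m-j)$-dimensional volume at least $2^{-j}\nu$.

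For $w\in\pi_WQ(P)$, let $q_w$ attain $F_W^P(w)$. By Lemma B.1,

$$
F_V^P\ge(1-\lambda)F_W^P(w)-\lambda|P|\quad\text{on the set }(1-\lambda)\pi_Vq_w+\lambda C_0.
$$

This set lies in the fiber of $\pi_W$ over $(1-\lambda)w+\lambda w_0$, and its volume is at least $\lambda^{m-j}2^{-j}\nu$. Since $F_V^P\ge0$, integrating first over each fiber and then over $w$ yields

$$
\Phi_V(P)\ge(1-\lambda)^j\lambda^{m-j}2^{-j}\nu\Bigl[(1-\lambda)\Phi_W(P)-\lambda2^j|P|\Bigr].
$$

The bracket is at least $(11/36-1/12)\varepsilon|P|\ge\varepsilon|P|/6$. Also $(1-\lambda)^j\ge1-j\lambda\ge1/2$. The right-hand side is therefore at least $\lambda^{m-j+1}\nu|P|$. ∎

For the induction, put

$$
\varepsilon_m=(c/12)^{8^m},\qquad\text{so that}\qquad\varepsilon_{m+1}=\varepsilon_m^8,\quad\varepsilon_m\le\frac1{12\cdot2^m}. \tag{9}
$$

A block $I$ is *close to* a subspace $V$ if $\operatorname{dist}(n_t,V)\le\varepsilon_{\dim V}$ for every $t\in I$.

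**Lemma B.4.** If $I$ is close to $V$, then $\Phi_W(I)\ge\varepsilon_{\dim W}|I|$ for some subspace $W\subset V$.

*Proof.* We use induction on $m=\dim V$. No block is close to $\{0\}$, so the case $m=0$ is vacuous.

Let $m\ge1$. Call a block *full* if it is not close to any proper subspace of $V$. Any block containing a full block is full. If $I$ is not full, the induction hypothesis gives the result. We therefore assume that $I$ is full and prove the claim with $W=V$.

*Step 1: partition.* Starting from the left of $I$, repeatedly cut off the shortest full block. Append any remainder, which is not full, to the last piece. Every resulting piece $P$ is full. It is also a union of at most three blocks, each of which is a single step or is not full.

Let $J$ be the longest of these, so $|J|\ge|P|/3$. If $J$ is a single step, (6) gives $\Phi_{\{0\}}(J)\ge\varepsilon_0|J|$. Otherwise, the induction hypothesis applies to $J$. In both cases, there is a subspace $W_P\subsetneq V$, of some dimension $j$, with

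$$
\Phi_{W_P}(P)\ge\varepsilon_j|P|/3. \tag{10}
$$

*Step 2: volume of a full piece.* We select $m$ normals of $P$ in succession. Suppose $i<m$ have been selected and their projections onto $V$ span an $i$-dimensional subspace $U$. Since $P$ is full, it has a normal $n$ with $\operatorname{dist}(n,U)>\varepsilon_i$. Then

$$
\operatorname{dist}(\pi_Vn,U)\ge\varepsilon_i-\varepsilon_m\ge\varepsilon_i/2.
$$

The selected projections and the origin span a simplex in $\pi_VQ(P)$. By (9),

$$
\operatorname{vol}_m(\pi_VQ(P))\ge\prod_{i<m}\frac{\varepsilon_i}{2(i+1)}\ge\prod_{i<m}\varepsilon_i^2\ge\varepsilon_{m-1}^3,
$$

where the last inequality uses $2\sum_{i<m}8^i\le3\cdot8^{m-1}$.

*Step 3: summation.* Since $2(m-j+1)8^j\le4\cdot8^{m-1}$ for $j<m$,

$$
\Bigl(\frac{\varepsilon_j}{12\cdot2^j}\Bigr)^{m-j+1}\ge\varepsilon_j^{2(m-j+1)}\ge\varepsilon_{m-1}^4.
$$

Lemma B.3 and (10) now give $\Phi_V(P)\ge\varepsilon_{m-1}^7|P|$ for every piece. By Lemma B.2 and (9),

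$$
\Phi_V(I)\ge(\varepsilon_{m-1}^7-2^{m+1}\varepsilon_m)|I|=\varepsilon_m(\varepsilon_{m-1}^{-1}-2^{m+1})|I|\ge\varepsilon_m|I|.\qquad∎
$$

## C Proofs for Section 2

**Proof of Proposition 2.1.** Write $g=\nabla f(x_t)$, $\tilde g=\nabla f(y_t)$ and $v=-\eta_t\tilde g$. The distortion bound gives

$$
2\langle g,\tilde g\rangle\ge\|\tilde g\|^2+\theta^2\|g\|^2\ge2\theta\|g\|\|\tilde g\|.
$$

Thus $\langle g,v\rangle\le-\theta\|g\|\|v\|$, which proves (i).

For (ii), we have $\|v\|\le2\gamma\|g\|/M(x_t)$ and hence $\kappa\|v\|\le1/2$. Taylor's theorem gives

$$
f(x_{t+1})-f(x_t)\le\langle g,v\rangle+\tfrac12e^{1/2}M(x_t)\|v\|^2\le-(\theta-2\gamma)\|g\|\|v\|.
$$

This proves (2). Condition (3) follows from $\|v\|\ge\gamma(1-\delta)\|g\|/M(x_t)$.

For (iii), Lemmas B.4 and B.5 of Oikonomou and Loizou (2026) state that, under these assumptions, $\|\tilde g\|\le e^\rho\|g\|$ and

$$
f(x_t)-f(x_{t+1})\ge\frac{\chi\gamma\|g\|^2}{M(y_t)}\ge\frac{\chi\gamma e^{-\rho}\|g\|^2}{M(x_t)}.
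$$

Since $\|v\|\le\gamma e^\rho\|g\|/M(y_t)$, both conditions follow. ∎

**Proof of Theorem 2.3.** Truncating the sequence or shrinking $S$ preserves transversality. For a finite sequence, the distances to $S$ are approximated arbitrarily well by the distances to a finite subset of $S$. We may therefore use the conventions of Appendix B. Write $\Lambda=\Lambda(d,c)=\varepsilon_d^{-2}$.

*(i)* Every block is close to $\mathbb R^d$. Apply Lemma B.4 to $I=\{0,\dots,b-1\}$. For some $j\le d$ and $q\in Q(I)$, it gives

$$
\Delta_I(q)\ge2^{-j}\varepsilon_j|I|\ge|I|/\Lambda.
$$

Since $\|q\|\le1$, (7) implies

$$
\sum_{t<b}\ell_t\le\Lambda\max_{t<b}\operatorname{dist}(x_t,K_b)\qquad(1\le b\le N). \tag{11}
$$

Taking $b=N$ and using $S\subset K_N$ proves (i).

*(ii)* After shrinking $S$ and translating, assume $S=\{0\}$. Put $R=\|x_0\|$ and $s_t=R+\sum_{i<t}\ell_i$, so that $\|x_t\|\le s_t$. Transversality gives $c\ell_t\le\|x_t\|$, and hence

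$$
s_{t+1}\le(2/c)s_t. \tag{12}
$$

If $s_N\le2R$, we are done. Otherwise, let $b_1$ be the first index with $s_{b_1}>2R$. Let $b_{i+1}$ be the first index with $s_{b_{i+1}}>2\Lambda s_{b_i}$, as long as one exists. Suppose this produces $k$ indices. By (12),

$$
s_N\le2\Lambda s_{b_k}\le2(4\Lambda/c)^kR\le\Lambda^{2k}R. \tag{13}
$$

It remains to bound $k$. By (11), there are iterates $z_i=x_{t_i}$ with $t_i<b_i$ such that

$$
\frac{s_{b_i}}{2\Lambda}\le\operatorname{dist}(z_i,K_{b_i})\le\|z_i\|\le s_{b_i}.
$$

For $j>i$, we have $\|z_j\|>s_{b_i}$, so $t_j>b_i$. Thus $K_{b_i}$ contains the segment $[0,z_j]$, and in particular the point $(\|z_i\|/\|z_j\|)z_j$. It follows that

$$
\Bigl\|\frac{z_i}{\|z_i\|}-\frac{z_j}{\|z_j\|}\Bigr\|\ge\frac1{2\Lambda}.
$$

Comparing volumes of balls gives $k\le(1+4\Lambda)^d$. Therefore $2k\log\Lambda\le(10\Lambda\log\Lambda)^d\le\Lambda^{2d}$, and (13) proves (ii). ∎

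## D Proofs for Section 3

As before, $\ell_t=\|x_{t+1}-x_t\|$.

**Proof of Theorem 3.1.** Suppose $\nabla f(x_t)\ne0$. For every $y$ with $f(y)\le f(x_{t+1})$, convexity and (2) give

$$
c\|\nabla f(x_t)\|\ell_t\le f(x_t)-f(y)\le\|\nabla f(x_t)\|\|x_t-y\|.
$$

These points $y$ form a convex set containing $S$ and all later iterates. The sequence is therefore $c$-transversal to $S$. Theorem 2.3 gives (i), and the triangle inequality gives (ii).

For (iii), admissibility and (i) give $\bar M\le M(x_0)e^{\kappa\Gamma R}$. Summing (3) shows that $\nabla f(x_t)\to0$, so $x_\infty\in S$.

Put $E_t=f(x_t)-f_\star$. The sequence $E_t$ is nonincreasing, and $E_t\le\|\nabla f(x_t)\|\|x_t-x_\infty\|$. As long as $E_{t+1}>0$, (3) yields

$$
\frac1{E_{t+1}}-\frac1{E_t}\ge\frac{E_t-E_{t+1}}{E_t^2}\ge\frac{a}{\bar M\|x_t-x_\infty\|^2}.
$$

The right-hand side is at least $a/(\bar M\Gamma^2R^2)$ and tends to infinity. Summing proves both rates. ∎

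**Proof of Theorem 3.2.** Put $z_t=G(x_t)$ and $z_\star=G(p)$. If $x_t\in B(p,r)$, then $\|\nabla f(x_t)\|\ge s_-\|\nabla\varphi(z_t)\|$. As in the preceding proof, convexity of $\varphi$ gives

$$
\|z_t-z\|\ge cs_-\ell_t\quad\text{whenever }\varphi(z)\le\varphi(z_{t+1}). \tag{14}
$$

Suppose $x_0,\dots,x_N\in B(p,r)$. For $t<N$, we have $\|z_{t+1}-z_t\|\le s_+\ell_t$. Hence $z_0,\dots,z_N$ is $c'$-transversal to $\{z_\star\}$, and its length is at most $\Gamma(n,c')\|z_0-z_\star\|$.

Apply (14) with $z=z_{t+1}$ for $t<N$, and with $z=z_\star$ for $t=N$. This gives

$$
\sum_{t\le N}\ell_t\le\frac{2\Gamma(n,c')+1}{cs_-}\|z_0-z_\star\|\le\Gamma'\|x_0-p\|.
$$

Thus $x_{N+1}\in B(p,r)$, and induction on $N$ completes the proof. ∎

**Proof of Theorem 3.3.** If some $\ell_t=0$, then $x_{t+1}$ is a minimizer by (5), and the sequence is constant from then on by (4). Assume that all $\ell_t>0$.

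Call $t\ge1$ *good* if $\ell_t\ge\ell_{t-1}/2$. For good $t$ and every $y$ with $F(y)\le F(x_{t+1})$,

$$
a\ell_t^2\le F(x_t)-F(y)\le\|w_t\|\|x_t-y\|\le2b\ell_t\|x_t-y\|.
$$

Let $t'$ be the next good index. The step lengths at least halve at each index strictly between $t$ and $t'$. Consequently,

$$
\|x_{t'}-x_t\|\le\sum_{t\le s<t'}\ell_s\le2\ell_t\le\frac{4b}{a}\|x_t-y\|. \tag{15}
$$

The subsequence at good indices is therefore transversal to $\arg\min F$, with $c=\min\{1,a/(4b)\}$. By Theorem 2.3, it has finite length.

Taking $y=x_{t'}$ in (15) bounds the total length between good indices by $4b/a$ times the length of this subsequence. The steps before the first good index, and after the last one if there is one, decrease geometrically. The same is true of all steps if there are no good indices. Hence $\operatorname{len}(x)<\infty$.

Finally, $w_t\to0$ by (5). The graph of $\partial F$ is closed, so the limit is a minimizer. ∎

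**Proof of Corollary 3.4.** Let $x_t$ be the point after $t$ sweeps. Let $v^i$ be the next displacement of block $i$, computed at the intermediate point $z_i$ with matrix $A_i$. Optimality gives

$$
\xi^i:=-\nabla_if(z_i)-A_iv^i\in\partial\psi_i(x_{t+1}^i).
$$

By the subgradient inequality and smoothness, this update decreases $F$ by at least

$$
\langle A_iv^i,v^i\rangle-\tfrac L2\|v^i\|^2\ge a\|v^i\|^2.
$$

Summing over $i$ proves (4).

The vector $w=\nabla f(x_{t+1})+\xi$ belongs to $\partial F(x_{t+1})$ and satisfies $\|w^i\|\le L\ell_t+\bar a\|v^i\|$. Thus (5) holds with $b=\sqrt k\,L+\bar a$, and Theorem 3.3 applies. Counting the intermediate points increases the length by a factor of at most $\sqrt k$. ∎

## E Proofs for Section 4

We first show how to turn a curve into a run of (P-GD). We then construct a long curve from rotations at widely separated frequencies.

**Lemma E.1.** Let $\theta=\sqrt{1-\delta^2}>0$. Let $X:[0,T+1]\to\mathbb R^d$ be $C^1$, and let $n(s)$ be a continuous unit vector field such that

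$$
\langle n(s),X(s')-X(s)\rangle\le0\quad(s'\ge s),\qquad\langle n(s),X'(s)\rangle<-\theta\|X'(s)\|. \tag{16}
$$

There is a convex $C^2$ function $f\ge0$ with bounded Hessian that has the following properties.

- We have $f(X(T+1))=0$ and $\nabla f(X(0))\ne0$. If $\langle n(s),X(s)\rangle=0$ for all $s$, then also $f(0)=0$.
- For every sufficiently large $L$, there is a finite run of (P-GD) with step $\theta/(4L)$ and distortion at most $\delta$ whose iterates are $X(s_t)$, where $0=s_0<\dots<s_N$ and $s_N\ge T$. The mesh tends to zero as $L\to\infty$.

*Proof.* Let $\zeta$ vanish on $(-\infty,0]$ and satisfy $\zeta''(u)=\min\{\max\{u,0\},1\}$. Choose $r$ so that the curve lies in $[-r,r]^d$. For $A>0$, put

$$
f(x)=\int_0^{T+1}e^{-A\tau}\zeta\bigl(\langle n(\tau),x-X(\tau)\rangle\bigr)\,d\tau+\sum_{i=1}^d\bigl[\zeta(x^i-r)+\zeta(-x^i-r)\bigr].
$$

This function is nonnegative, convex and $C^2$, has bounded Hessian, and has the stated zeros. It grows superlinearly, so $\nabla f$ is surjective.

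For $s\in[0,T]$, the first condition in (16) gives

$$
\nabla f(X(s))=\int_s^{T+1}e^{-A\tau}\zeta'\bigl(\langle n(\tau),X(s)-X(\tau)\rangle\bigr)n(\tau)\,d\tau.
$$

By the second condition and compactness, the argument of $\zeta'$ is at least a fixed positive multiple of $\tau-s$ when $\tau-s$ is small. For each small $h>0$, the weight on $[s,s+h]$ is therefore at least $c_he^{-A(s+h/2)}$. The remaining weight is at most $Ce^{-A(s+h)}$. Here $c_h>0$ and $C$ do not depend on $s$ or $A$.

Consequently, the normalized gradient at $X(s)$ tends to $n(s)$ uniformly as $A\to\infty$. Fix $A$ so large that, on $[0,T]$, the gradient is nonzero and its cosine with $-X'(s)$ exceeds $\theta$.

Put $\eta=\theta/(4L)$. While $s_t<T$, choose the first $s_{t+1}>s_t$ with

$$
\|X(s_{t+1})-X(s_t)\|=\eta\theta\|\nabla f(X(s_t))\|.
$$

For large $L$, this point exists, and $s_{t+1}-s_t$ lies between two fixed positive multiples of $\eta$. In particular, the run is finite and its chords are uniformly close in direction to the tangents.

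Write $g=\nabla f(X(s_t))$ and $\tilde g=(X(s_t)-X(s_{t+1}))/\eta$. Then $\|\tilde g\|=\theta\|g\|$, and for large $L$ the cosine between $g$ and $\tilde g$ is at least $\theta$. Hence

$$
\|\tilde g-g\|^2\le(1-\theta^2)\|g\|^2=\delta^2\|g\|^2.
$$

By surjectivity, $\tilde g=\nabla f(X(s_t)+u_t)$ for some $u_t$. ∎

**Proof of Theorem 4.1.** Put $\beta=128\theta\le1/2$. For $1\le j\le k$, define

$$
b_j=\tfrac14\beta^{2^{j-1}},\qquad\omega_j=8^{-j}b_j^2,\qquad\sigma=2^k\omega_k\le\frac1{64B}.
$$

Note that $b_{j+1}=4b_j^2$ and $b_j\le1/8$. In $\mathbb C^k\times\mathbb R\cong\mathbb R^{2k+1}$, consider

$$
z(t)=\Bigl(\bigl(2^{-j}\omega_j^{-1}e^{\mathrm i\omega_jt}\bigr)_{j\le k},\ \sigma t\Bigr),\qquad p(t)=\Bigl(\bigl(2^{-j}(-1+\mathrm ib_j)e^{\mathrm i\omega_jt}\bigr)_{j\le k},\ 1\Bigr).
$$

A direct computation gives

$$
\langle p(t),z(t+u)-z(t)\rangle=\sigma u+\sum_{j=1}^kH_j(u),\qquad H_j(u)=\frac{2^j}{b_j^2}\bigl(1-\cos\omega_ju+b_j\sin\omega_ju\bigr). \tag{17}
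$$

We claim that (17) is nonnegative for $u\ge0$. Since $1-\sqrt{1+b_j^2}\ge-b_j^2/2$, we always have $H_j\ge-2^{j-1}$. Moreover,

$$
1-\cos v+b_j\sin v\ge b_jv/2\qquad(0\le v\le\pi).
$$

There are three cases.

- If $u\le\pi/\omega_1$, every term is nonnegative.
- If $\pi/\omega_j\le u\le\pi/\omega_{j+1}$ with $j<k$, the first $j$ terms sum to at least $-(2^j-1)$. The next term satisfies $H_{j+1}(u)\ge2^j\pi\omega_{j+1}/(b_{j+1}\omega_j)=2^j\pi/2$, and the later terms are nonnegative.
- If $u\ge\pi/\omega_k$, then $\sigma u\ge\pi2^k$, while $\sum_jH_j(u)\ge-(2^k-1)$.

This proves the claim. We also have

$$
\langle p,z'\rangle\ge b_1/4=\beta/16,\qquad\|p\|\le2,\qquad\tfrac12\le\|z'\|\le1.
$$

For large $t_0$, the arc $z([0,t_0])$ lies in the ball of radius $2\sigma t_0$ about the origin. Rescale this ball to the unit ball and parameterize the arc by length. We obtain a curve $\xi:[0,T+1]\to\mathbb R^{2k+1}$ with $\|\xi\|\le1$ and $T+1\ge1/(4\sigma)\ge16B$. The corresponding vectors $n=-p/\|p\|$ satisfy

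$$
\langle n(s),\xi(s')-\xi(s)\rangle\le0\quad(s'\ge s),\qquad\langle n(s),\xi'(s)\rangle\le-\beta/32=-4\theta.
$$

*(i)* Apply Lemma E.1 to $\xi$, taking $L$ large enough to bound the Hessian. Since $T\ge15B$ and the mesh tends to zero, the run has length at least $2B$ for large $L$. Every iterate is within distance $2$ of the minimizer $\xi(T+1)$.

*(ii)* In $\mathbb R^{2k+2}$, put

$$
X(s)=e^s(\xi(s),1),\qquad\tilde n(s)=\bigl(n(s),-\langle n(s),\xi(s)\rangle\bigr).
$$

Then $\langle\tilde n(s),X(s')\rangle=e^{s'}\langle n(s),\xi(s')-\xi(s)\rangle$. This is nonpositive for $s'\ge s$ and zero at $s'=s$. Furthermore,

$$
\langle\tilde n,X'\rangle\le-4\theta e^s,\qquad\|\tilde n\|\|X'\|\le\sqrt2(1+\sqrt2)e^s<4e^s.
$$

Lemma E.1 therefore applies with the normals $\tilde n/\|\tilde n\|$, and the origin is a minimizer. The run starts with $\|x_0\|\le\sqrt2$ and reaches a point of norm at least $e^{15B}$. Hence

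$$
\operatorname{len}(x)\ge e^{15B}-\sqrt2\ge\sqrt2\,e^B\ge e^B\operatorname{dist}(x_0,S).\qquad∎
$$
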